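# On the Size of the Nonconvergence of the Primal-Dual Hybrid Gradient Algorithm on Random Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual hybrid gradient algorithm (PDHG) without extrapolation can cycle on a linear program with one variable. We ask how large this failure is on a large program. Our programs have $N$ variables and constraints in total, a Gaussian matrix, and a planted optimal basis of size proportional to $N$. The nonzero optimal variables and slacks are independent, have finite variance, and fall below a small $t$ with probability of order $t^\gamma$. The step sizes are constants below an explicit dimension-free bound. We show that, with probability tending to one, the largest relative distance from the solution that PDHG can keep forever has the exact order $(\log N/N)^{1/\gamma}$. We then describe the approach to this level. Over starting points no farther from the solution than the origin, the worst relative error of the $k$th iterate is $\min\{k,N\}^{-1/\gamma}$, up to logarithmic factors in $\min\{k,N\}$, simultaneously for all $k$. No averaging, restart, or strong convexity is used.

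**Key words.** primal-dual hybrid gradient algorithm, Arrow–Hurwicz method, linear programming, probabilistic analysis, degeneracy, convergence rate

**AMS subject classifications.** 90C05, 90C25, 60B20

## 1. Introduction

We consider the pair of linear programs
$$\min\{c^Tx \mid Ax\ge b,\ x\ge0\},\qquad \max\{b^Ty\mid A^Ty\le c,\ y\ge 0\},\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$. Applied to their Lagrange function, the primal-dual hybrid gradient algorithm (PDHG) of [17], which goes back to Arrow and Hurwicz [2], reads
$$x^{k+1}=\Big[x^k+\tfrac1r(A^Ty^k-c)\Big]_+,\qquad y^{k+1}=\Big[y^k-\tfrac1s(Ax^{k+1}-b)\Big]_+,\tag{1.2}$$
with constants $r,s>0$. In this paper PDHG always means (1.2), and not the extrapolated scheme of [4].

He, You, and Yuan [9] observed that for $A=b=c=r=s=1$, the scheme (1.2) started at the origin runs around a hexagon centered at the solution. They recovered convergence under strong convexity, which excludes (1.1). Further counterexamples are given in [8]. For matrix games, Nan, Iyengar, Kroer, and Das Gupta [13] proved an ergodic $O(1/k)$ rate when the step size is below an instance-dependent threshold, and showed that the last iterate need not converge. Convergence theory for linear programming has concentrated on the extrapolated scheme; see [1, 12]. In particular, Xiong [15] analyzed its restarted version on the random programs of Todd [14]. For Gaussian programs in standard form that are not nearly square, he proved that it finds the optimal basis in $\widetilde O(n^{2.5})$ iterations and then converges linearly.

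The hexagon shows that PDHG can fail, but it does not show by how much PDHG fails on a large problem. Let $u=(x,y)$ and $N=m+n$, and suppose that (1.1) has a unique solution $u^*\neq0$. We study
$$E_\infty=\sup_{u^0\ge0}\ \limsup_{k\to\infty}\frac{\|u^k-u^*\|}{\|u^*\|},\qquad E_k=\sup_{\substack{u^0\ge0\\ \|u^0-u^*\|\le\|u^*\|}}\frac{\|u^k-u^*\|}{\|u^*\|}.\tag{1.3}$$
Direct sums of the example in [9] have $E_\infty\ge1$ in arbitrarily high dimension. Our goal is to determine both quantities for random programs.

We use a version of Todd's model, specified in section 2.1. The matrix is Gaussian, the optimal basis has size proportional to $N$, and the step sizes are below a dimension-free bound. We call the nonzero optimal variables and slacks the *margins*. Each falls below a small $t$ with probability of order $t^\gamma$, and the usual folded Gaussian choice has $\gamma=1$. We prove that, with probability tending to one,
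$$E_\infty\asymp\Big(\frac{\log N}{N}\Big)^{1/\gamma},\qquad E_k=\min\{k,N\}^{-1/\gamma}\ \text{ up to powers of }\log\min\{k,N\}.$$
The first statement is Theorem 3.2, and the second is Theorem 4.6.

Thus PDHG does fail on almost all of these programs, but by an amount that vanishes as the size grows. Any fixed accuracy is reached by the last iterate, on large enough programs, in a number of iterations independent of the dimension. To our knowledge, no such guarantee has been published for (1.2). Near-degeneracy, which worsens the identification bounds for the extrapolated scheme [12, 15], helps here: for $\gamma<1$ the error decays faster than $1/k$.

The mechanism is that the projections are the only source of damping. An oscillation of size $\varepsilon$ per coordinate should be clipped in a fraction $\varepsilon^\gamma$ of the coordinates, which suggests $\varepsilon\approx k^{-1/\gamma}$. The difficulty is that the oscillation depends on the matrix and might avoid the coordinates with small margins. We rule this out for all trajectories at once.

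## 2. Preliminaries

In this section, we specify the model, prove a stability estimate, and rewrite PDHG as a rotation with a nonnegative forcing term.

### 2.1. The random model

Fix $\kappa\ge2$, $\gamma>0$, and $r,s>0$ with $rs>2\kappa$. Fix also a probability law on $(0,\infty)$ with finite second moment whose distribution function lies between two positive multiples of $t^\gamma$ for $0<t\le1$.

Let $d\le\min\{m,n\}$ and $N\le\kappa d$. Index the coordinates of $u$ by $l=1,\dots,N$. Let $J$ and $J'$ be the first $d$ and the remaining coordinates of $x$, and define $I$ and $I'$ likewise for $y$. The coordinates in $J\cup I$ are called *basic*. The program is generated as follows.

- The entries of $A$ are independent $\mathcal N(0,1/d)$ variables.
- The margins $p_1,\dots,p_N$ are independent samples of the fixed law, independent of $A$.
- We set $(u_l^*,v_l^*)=(p_l,0)$ for basic $l$, and $(u^*_l,v^*_l)=(0,p_l)$ otherwise. The vectors $b$ and $c$ are defined by $v^*=(c-A^Ty^*,\,Ax^*-b)$.

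The block $A_{IJ}$ is almost surely invertible, so $u^*$ is the unique solution of (1.1).

We write $f\lesssim g$ for $f\le Cg$, where $C$ depends only on the fixed data, and $f\asymp g$ if also $g\lesssim f$. The abbreviation "whp" means with probability tending to one as $N\to\infty$. Unlabeled norms are Euclidean or spectral. The law of large numbers gives $\|u^*\|\asymp\sqrt N$ whp.

The singular values of an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$ lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ with probability at least $1-2e^{-t^2/2}$ [6, Theorem II.13]. Hence $\|A\|^2\le rs$ whp. By the polar decomposition, any $q$ columns $H_0$ of a Haar orthogonal $d\times d$ matrix can be coupled with a matrix $G_0$ of independent $\mathcal N(0,1/d)$ entries so that
$$G_0=H_0P,\qquad P\text{ is independent of }H_0,\qquad \Pr\big(\|P-\mathrm{Id}\|>2\sqrt{q/d}\big)\le2e^{-q/2}.\tag{2.1}$$

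From now on we replace $(x,y,A,b,c)$ by $(\sqrt r\,x,\ \sqrt s\,y,\ \nu A,\ b/\sqrt s,\ c/\sqrt r)$, where $\nu=(rs)^{-1/2}$. This changes distances and margins only by fixed factors. We may therefore take $r=s=1$, with $\|A\|\le1$ whp. Deterministic statements below assume $\|A\|\le1$.

### 2.2. A stability estimate

Put $\bar u^k=u^k-u^*$ and, for $k\ge1$,
$$v^k=v^*+Q^T\bar u^k-Q\bar u^{k-1},\qquad Q=\begin{pmatrix}\mathrm{Id}&A^T\\0&\mathrm{Id}\end{pmatrix}.\tag{2.2}$$
Then (1.2) is equivalent to $u^k\ge0$, $v^k\ge0$, and $\langle u^k,v^k\rangle=0$. Let $e^k_l=v^k_l$ for basic $l$, and $e^k_l=u^k_l$ otherwise. Thus $e^k\ge0$ records the departures from the optimal basis, and
$$\langle p,e^k\rangle=\langle u^*,v^k\rangle+\langle v^*,u^k\rangle .$$

The next lemma uses the energy of [3] and an energy balance like that of [13]. The step size in [13] is proportional to the smallest margin, which tends to zero in our model. We avoid that restriction with a multiplier of Zames–Falb type [16].

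**Lemma 2.1.** *Every PDHG sequence satisfies*
$$\sup_k\|\bar u^k\|\lesssim\|\bar u^0\|,\qquad \sum_{k\ge1}\langle p,e^k\rangle\lesssim\|\bar u^0\|^2 .$$

*Proof.* Let $\varphi(t)=\cos\frac32(t-\frac\pi2)$ on $[\frac\pi6,\frac{5\pi}6]$, and let $\varphi=0$ on the rest of $[0,\pi]$. Integration by parts gives
$$\frac\pi6\varphi(t)=\sum_{j\ge0}\varphi_j\sin(2j+1)t,\qquad \varphi_j=\frac{\sin((2j+1)\pi/6)}{9/4-(2j+1)^2}.$$
Here $\varphi_0=2/5$ and $\sum_{j\ge1}|\varphi_j|\le\sum_{j\ge1}((2j+1)^2-4)^{-1}=1/3$. Define $h_0=0$ and
$$h_j=\max\{-\varphi_j,0\},\quad h_{-j-1}=\max\{\varphi_j,0\}\quad(j\ge1),\qquad h_{-1}=h_*=\tfrac13\Big(\varphi_0-\sum_{j\ge1}|\varphi_j|\Big)>0 .$$
For $w\in\ell^1(\mathbb Z;\mathbb R^N)$ put $(\mathcal Mw)^k=h_*w^k+\sum_jh_j(w^k-w^{k+j})$. The symbol of $\mathcal M$ satisfies
$$\operatorname{Im}\big(e^{\mathrm i\omega/2}\mathcal M(\omega)\big)=\frac\pi6\varphi(\omega/2),\qquad 0\le\omega\le2\pi .$$
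Also $Q^T-e^{-\mathrm i\omega}Q=\mathrm ie^{-\mathrm i\omega/2}\Theta(\omega)$, where $\Theta(\omega)$ is Hermitian and $\Theta(\omega)\succeq(2\sin\frac\omega2-\|A\|)\mathrm{Id}$. Thus $\Theta\succeq0$ wherever $\varphi(\omega/2)>0$, and Parseval's identity yields
$$\sum_k\langle Q^Tw^k-Qw^{k-1},(\mathcal Mw)^k\rangle\ge0.\tag{2.3}$$

Fix $T\geq1$ and put $\mu=\max_{1\le k\le T}\|\bar u^k\|$. Take $w^k=0$ for $k\le0$ and $w^k=\bar u^k$ for $1\le k\le T$. For $k>T$, determine $w^k$ from $(\mathcal Mw)^k=0$, that is,
$$w^k=\frac{\sum_jh_jw^{k+j}}{h_*+\sum_jh_j}.$$
This is the fixed-point equation of a contraction on $\ell^1$. Iterating it from zero shows that $w^k+u^*\ge0$ and $\|w^k\|\le\mu$ for all $k$. Now (2.2) and (2.3) give
$$\sum_{k=1}^T\langle v^*-v^k,(\mathcal Mw)^k\rangle\le\langle Q\bar u^0,(\mathcal Mw)^1\rangle\lesssim\mu\|\bar u^0\|.$$

We bound the left-hand side from below. All the numbers $\langle v^*,w^k\rangle$ are nonnegative, so $\langle v^*,(\mathcal Mw)^k\rangle\le0$ for $k\le0$. Since $\sum_k(\mathcal Mw)^k=h_*\sum_kw^k$, we get
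$$\sum_{k=1}^T\langle v^*,(\mathcal Mw)^k\rangle\ge h_*\sum_{k=1}^T\langle v^*,u^k\rangle .$$
For $1\le k\le T$, complementarity gives
$$-\langle v^k,(\mathcal Mw)^k\rangle=h_*\langle v^k,u^*\rangle+\sum_jh_j\langle v^k,w^{k+j}+u^*\rangle ,$$
and every term is nonnegative. Retaining $j=-1$ in the last sum, we obtain
$$\sum_{k=1}^T\langle p,e^k\rangle+\sum_{k=2}^T\langle v^k,u^{k-1}\rangle\lesssim\mu\|\bar u^0\|.\tag{2.4}$$

Finally, $\mathcal E_k=\langle\bar u^k,Q\bar u^k\rangle$ lies between $\frac12\|\bar u^k\|^2$ and $\frac32\|\bar u^k\|^2$. For $k\ge2$,
$$\mathcal E_k-\mathcal E_{k-1}=\langle v^k-v^*,\bar u^k+\bar u^{k-1}\rangle\le\langle v^k,u^{k-1}\rangle .$$
Projections are nonexpansive, so $\|\bar u^1\|\lesssim\|\bar u^0\|$. Hence (2.4) implies $\mu^2\lesssim\|\bar u^0\|^2+\mu\|\bar u^0\|$, and both assertions follow. ∎

The lemma can of course be applied with any iterate as the starting point.

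### 2.3. PDHG as a forced rotation

Let $B=A_{IJ}$ and $a^k=(\bar x^k_J+A_{I'J}^Ty^k_{I'},\ \bar y^k_I)\in\mathbb R^{J\cup I}$. The basic rows of (2.2) say that
$$a^k=Ra^{k-1}+Fe^k,\tag{2.5}$$
where
$$R(\xi,\zeta)=\big(\xi+B^T\zeta,\ \zeta-B(\xi+B^T\zeta)\big),\qquad Fe=\big(e_J+A_{I'J}^Te_{I'},\ e_I-Be_J-A_{IJ'}e_{J'}\big).$$
Clearly $\|a^k\|\lesssim\|\bar u^k\|$. For $k\ge1$ we also have
$$\|a^k-\bar u^k_{J\cup I}\|\le\|e^k\|,\qquad\|\bar u^k\|\lesssim\|a^k\|+\|e^k\|.\tag{2.6}$$

Write $B=U\Sigma V^T$, with singular vectors $U_j,V_j$ and singular values $\sigma_j=2\sin(\omega_j/2)$, where $0<\omega_1<\dots<\omega_d\le\pi/3$. For $a=(\xi,\zeta)$ define
$$\alpha_j=V_j^T\xi,\qquad\beta_j=U_j^T\zeta,\qquad\hat a_j=\beta_j+\mathrm ie^{-\mathrm i\omega_j/2}\alpha_j .$$
Then $|\hat a_j|^2=\alpha_j^2+\beta_j^2+\sigma_j\alpha_j\beta_j$, so $\|\hat a\|\asymp\|a\|$. The inverse relations are
$$\alpha_j=\frac{\operatorname{Im}\hat a_j}{\cos(\omega_j/2)},\qquad\beta_j=\frac{\operatorname{Re}(e^{\mathrm i\omega_j/2}\hat a_j)}{\cos(\omega_j/2)}.\tag{2.7}$$

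Let $H$ be the $N\times d$ matrix with row blocks
$$H_J=V,\qquad H_I=U,\qquad H_{I'}=A_{I'J}V,\qquad H_{J'}=A_{IJ'}^TU .$$
Direct substitution gives
$$\widehat{(Ra)}_j=e^{\mathrm i\omega_j}\hat a_j,\qquad\widehat{(Fe)}_j=\sum_l\chi_{lj}H_{lj}e_l,\tag{2.8}$$
where $\chi_{lj}$ equals $\mathrm ie^{\mathrm i\omega_j/2}$, $1$, $\mathrm ie^{-\mathrm i\omega_j/2}$, and $-1$ on $J$, $I$, $I'$, and $J'$, respectively. In particular, $\|R^ta\|\asymp\|a\|$ uniformly in $t\in\mathbb Z$.

Give the pairs $(U_j,V_j)$ independent random signs. By rotational invariance, $\Sigma$, $p$, and the four blocks of $H$ are then independent. The first two blocks are Haar orthogonal, and the other two have independent $\mathcal N(0,\nu^2/d)$ entries.

## 3. The nonconvergence of PDHG: its exact order

In this section, we determine the order of $E_\infty$. We first identify the oscillations that can persist. The reduction of the limiting motion to a linear system has a continuous-time counterpart in [10].

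**Lemma 3.1.** (a) *Suppose that $\omega_1,\dots,\omega_d,2\pi$ are rationally independent. For every PDHG sequence there is a vector $a$ such that $\limsup_k\|\bar u^k\|\lesssim\|\hat a\|$ and*
$$\sum_j|U_{lj}|\,|\hat a_j|\le p_l\qquad\forall\, l\in I.\tag{3.1}$$

(b) *Suppose that $\tau>0$ and $j$ satisfy $\tau|H_{lj}|\le p_l$ for all $l$. Then there is $u^0\ge0$ whose PDHG sequence has no limit and satisfies $\|\bar u^k\|\asymp\tau$ for all $k\geq0$.*

*Proof.* (a) Since $p>0$, Lemma 2.1 gives $\sum_k\|e^k\|<\infty$. By (2.5), $R^{-k}a^k$ converges to some $a$, and $\|a^k-R^ka\|\to0$. The first claim follows from (2.6). For $l\in I$ we have $a^k_l\ge-p_l$, so $\liminf_k(R^ka)_l\ge-p_l$. By Kronecker's theorem, every tail of the sequence $(e^{\mathrm ik\omega_j})_{j\le d}$ is dense in the torus. Therefore (2.7) and (2.8) give
$$\liminf_k(R^ka)_l=-\sum_j\frac{|U_{lj}|\,|\hat a_j|}{\cos(\omega_j/2)},$$
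which proves (3.1).

(b) Put $a^0=(0,\tau U_j/2)$. Then $R^ka^0=(\alpha^kV_j,\beta^kU_j)$ with $|\alpha^k|,|\beta^k|\le\tau$. Define $u^k$ to be $u^*+R^ka^0$ on the basic coordinates and zero elsewhere, so that $u^k\ge0$. The vector $v^k$ in (2.2) vanishes on the basic coordinates. It equals $p_l-\beta^{k-1}H_{lj}\ge0$ on $J'$ and $p_l+\alpha^kH_{lj}\ge0$ on $I'$. Thus $\{u^k\}$ is a PDHG sequence, and it rotates by the nonzero angle $\omega_j$ at every step. ∎

It remains to estimate how large a rotation fits inside the margins.

**Theorem 3.2.** *In the model of section 2.1, whp,*
$$E_\infty\asymp(\log N/N)^{1/\gamma}.$$
*The lower bound is attained by a nonconvergent sequence whose relative error has this order at every iteration.*

*Proof.* The singular values of $B$ have a joint density, so the hypothesis of Lemma 3.1(a) holds almost surely. Let $S$ consist of the $M=\lceil C_1\log N\rceil$ coordinates of $I$ with the smallest margins. Whp, $p_l\lesssim(M/N)^{1/\gamma}$ on $S$.

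The set $S$ is independent of $U$, and each column of $U$ is a normalized standard Gaussian vector. Hence
$$\Pr\Big(\sum_{l\in S}|U_{lj}|<\frac{M}{8\sqrt d}\Big)\le2e^{-M/C}.$$
For a large constant $C_1$, whp this happens for no $j$. Summing (3.1) over $S$ then gives
$$\|\hat a\|\le\|\hat a\|_1\lesssim\sqrt N(\log N/N)^{1/\gamma}.$$
This is the upper bound.

For the lower bound, let $q=\lfloor N^{1/4}\rfloor$ and apply (2.1) to the first $q$ columns of $U$ and of $V$. Whp the rows of the coupled Gaussian matrices have norm $O(\sqrt{q/N})$. We obtain an $N\times q$ standard Gaussian matrix $G$, independent of $p$, such that whp
$$|H_{lj}|\le|G_{lj}|/\sqrt d+Cq/N\qquad\forall\, l,\ \ \forall\, j\le q.\tag{3.2}$$

Put $t=(\varepsilon\log N/N)^{1/\gamma}$ and $f(x)=-\log\Pr(|g|\le x)$, with $g$ standard normal. Given $p$, a column of $G$ satisfies $t|G_{lj}|\le p_l$ for all $l$ with probability $e^{-Y}$, where $Y=\sum_lf(p_l/t)$. Since $\Pr(p_l\le tx)\lesssim(tx)^\gamma$ for all $x>0$, integration by parts gives
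$$\mathbb Ef(p_l/t)^i\lesssim t^\gamma\int_0^\infty x^{\gamma-1}f(x)^i\,dx\lesssim t^\gamma,\qquad i=1,2 .$$
So the mean and variance of $Y$ are $O(\varepsilon\log N)$. For a small constant $\varepsilon$, Chebyshev's inequality gives $Y\le\frac18\log N$ whp. As $qN^{-1/8}\to\infty$, whp one of the $q$ independent columns has the stated property.

Also $\min_lp_l\ge(N\log N)^{-1/\gamma}$ whp, and this is much larger than $tq/\sqrt N$. By (3.2), the hypothesis of Lemma 3.1(b) holds with $\tau=t\sqrt d/2$. The proof is complete. ∎

## 4. The approach to the limiting error

Theorem 3.2 says nothing about time, and its use of Kronecker's theorem involves arbitrarily long times. In this section, we show that $N$ iterations suffice to reach the level $N^{-1/\gamma}$ up to logarithmic factors, and we determine the error at all earlier times to the same precision.

### 4.1. The frequencies

We work on windows of $K$ iterations, and use the notation
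$$K_0\le K\le K_*:=\Big\lfloor\frac N{(\log N)^{20}}\Big\rfloor,\qquad\ell=\log K,\qquad T=\lfloor K/\ell^{10}\rfloor,\qquad\theta=(\ell^{16}K)^{-1/\gamma}.$$
Here $K_0$ is a sufficiently large constant. The implied constants in Lemmas 4.1–4.5 do not depend on it.

First we need to know that the $\omega_j$ are evenly spread. This is a weak local law, and we include the standard argument (cf. [7]).

**Lemma 4.1.** *Let $h=(\log N)^4/N$. Whp, every interval of length $h$ contains $\lesssim Nh$ of the $\omega_j$, and every such interval inside $[0,\nu/2]$ contains $\gtrsim Nh$ of them.*

*Proof.* Let $W$ be the symmetric matrix with zero diagonal blocks and off-diagonal blocks $B/\nu$ and $B^T/\nu$. Its eigenvalues are $\pm\sigma_j/\nu$, and $\|W\|\le3$ whp. Put $\eta=(\log N)^3/N$ and
$$\mathfrak m(z)=(2d)^{-1}\operatorname{tr}(W-z)^{-1},\qquad |\operatorname{Re}z|\le3,\quad \eta\le\operatorname{Im}z\le1 .$$
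By Schur's formula, the $i$th diagonal entry of the resolvent is $-1/(z+w_i^T(W^{(i)}-z)^{-1}w_i)$. Here $W^{(i)}$ is the minor, and $w_i$ is the $i$th column without its diagonal entry.

The two diagonal blocks of $(W^{(i)}-z)^{-1}$ have traces differing by $\pm1/z$. Hence, by interlacing, the quadratic form has conditional mean $\mathfrak m+O(1/(N\eta))$. By the Hanson–Wright inequality, its fluctuation is $\lesssim\log N\,((1+\operatorname{Im}\mathfrak m)/(N\eta))^{1/2}$, except with probability $N^{-100}$. A union bound over a fine grid shows that whp, for all such $z$,
$$\mathfrak m=-\frac1{2d}\sum_i\frac1{z+\mathfrak m+\varepsilon_i},\qquad|\varepsilon_i|\le\varepsilon(1+\operatorname{Im}\mathfrak m),$$
where $\varepsilon=C(\log N)^{-1/2}$.

If $\operatorname{Im}\mathfrak m\ge2$, all denominators have modulus at least one, which is absurd. So $\operatorname{Im}\mathfrak m<2$, and every interval of length $\eta$ contains $\lesssim N\eta$ eigenvalues.

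Now let $|\operatorname{Re}z|\le1$. If $\operatorname{Im}\mathfrak m>\varepsilon^{1/4}$, the displayed equation gives $|\mathfrak m^2+z\mathfrak m+1|\lesssim\varepsilon^{1/4}$. The roots of this quadratic stay away from the real axis, so $\operatorname{Im}\mathfrak m\gtrsim1$. We have $\operatorname{Im}\mathfrak m\gtrsim1$ when $\operatorname{Im}z=1$, and by continuity this persists down to $\operatorname{Im}z=\eta$.

Integrate $\operatorname{Im}\mathfrak m(\cdot+\mathrm i\eta)$ over the middle half of an interval of length $\asymp h$ in $[0,1]$. The result is $\gtrsim h$. Eigenvalues outside the interval contribute $O(\eta)=o(h)$, and each eigenvalue inside contributes $O(1/N)$. This gives the lower count. Finally, the map $\sigma_j/\nu\mapsto\omega_j$ is bi-Lipschitz. ∎

In the next two proofs we condition on a $\Sigma$ that satisfies this lemma.

### 4.2. Two estimates for the forced rotation

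For an array $z=(z(1),\dots,z(K))$ with $z(t)\in\mathbb R^N$, let $\|z\|_1$ and $\|z\|_2$ be the entrywise norms. Define
$$\|z\|_K=\|z\|_2+\frac{\ell^3}{\sqrt N}\|z\|_1,\qquad\tilde z(\omega)=\sum_te^{-\mathrm i\omega t}z(t),\qquad(\Psi z)_j=\sum_l\chi_{lj}H_{lj}\tilde z_l(\omega_j).$$
By (2.8), $\Psi z=\hat a$ for $a=\sum_tR^{-t}Fz(t)$. Shorter arrays are padded with zeros.

The first estimate says that sparse nonnegative forcing can neither resonate nor cancel. It is a restricted isometry property, and a related one for linear networks appears in [5].

We use the following consequence of [11, Theorem 3.1 and (2.1)]. Let $\mathcal A$ be a set of complex matrices with radii $d_F$ and $d_{\rm op}$ in the Frobenius and spectral norms. Let $\mathcal N(\varepsilon)$ be its covering numbers in the spectral norm, and put $\mathcal D=\int_0^{d_{\rm op}}\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$. For a standard Gaussian vector $g$ and $\lambda\ge1$,
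$$\Big\|\sup_{X\in\mathcal A}\big|\|Xg\|^2-\|X\|_F^2\big|\Big\|_{L^\lambda}\lesssim(\mathcal D+\sqrt\lambda\,d_{\rm op})(\mathcal D+d_F+\sqrt\lambda\,d_{\rm op}).\tag{4.1}$$

**Lemma 4.2.** *Whp, for all $K_0\le K\le K_*$ and all $z$,*
$$\|\Psi z\|\lesssim\|z\|_K,\tag{4.2}$$
$$\|z\|_2\lesssim\|\Psi z\|+\ell^3\|z\|_1/\sqrt N\qquad\text{if }z\ge0.\tag{4.3}$$

*Proof.* Split the indices $j$ into residue classes modulo a large constant $q$, and let $\Gamma$ be one class. Take $K_0$ so large that $\ell\ge q^2$. Until the last step, the implied constants do not depend on $q$.

*Step 1: sampling.* For $f\in\mathbb R^K$ we claim that
$$\frac1d\sum_{j\in\Gamma}|\tilde f(\omega_j)|^2\lesssim\frac{\|f\|^2}q,\quad\text{with the reverse inequality if }f\ge0.\tag{4.4}$$
Let $\phi=|\tilde f|^2$. Then $\int_0^{2\pi}\phi=2\pi\|f\|^2$ and $\int_0^{2\pi}|\phi'|\le4\pi K\|f\|^2$. Compare the sum with the integral on consecutive intervals of length $h$, using Lemma 4.1 and $Kh=o(1)$. This gives the upper bound, and it reduces the lower bound to $\int_0^{\nu/4}\phi\gtrsim\|f\|^2$. For $f\ge0$, the even function $\phi$ has nonnegative Fourier coefficients, and so does the triangle function $(1-4|\omega|/\nu)_+$. The integral of their product is therefore at least $\nu\|f\|^2/4$, as required.

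*Step 2: Gaussian matrices.* For an $N\times|\Gamma|$ matrix $X$, define $\Psi_Xz\in\mathbb C^\Gamma$ by using $X$ in place of the submatrix $H_\Gamma$. Let $G$ be obtained from $H_\Gamma$ by replacing its two Haar blocks with their Gaussian partners from (2.1).

We can write $\Psi_Gz=X_zg$, where $g$ is standard Gaussian and $X_z$ is linear in $z$, with rows of disjoint supports. Thus
$$\|X_z\|\le d^{-1/2}\sup_\omega\|\tilde z(\omega)\|\le\sqrt{K/d}\,\|z\|_2 .$$
By (4.4), $\|X_z\|_F^2\lesssim\|z\|_2^2/q$, with the reverse inequality for $z\ge0$.

Let $\mathcal Z=\{z:\|z\|_K\le1\}$. We cover $\{X_z:z\in\mathcal Z\}$ by Maurey's empirical method. Each $z\in\mathcal Z$ is the mean of a random array that is either zero or a signed coordinate array of norm $\sqrt N/\ell^3$. Let $z'$ be the average of $M$ independent copies.

By Bernstein's inequality for trigonometric polynomials, $\sup_\omega\|\tilde z'(\omega)-\tilde z(\omega)\|$ is at most twice the maximum over a grid of $O(K)$ points. At each grid point the mean of this norm is at most $\ell^{-3}\sqrt{N/M}$. The bounded differences inequality and a union bound then give a realization with $\|X_{z'}-X_z\|\lesssim\ell^{-5/2}M^{-1/2}$.

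For accuracy $\varepsilon\le\sqrt{K/d}$, take $M=\lceil C\ell^{-5}\varepsilon^{-2}\rceil$, so that $M\gtrsim N/(K\ell^5)$. The number of possible $z'$ is at most $\binom{2NK+M}{M}\le e^{CM\ell}$. Hence $\log\mathcal N(\varepsilon)\lesssim\ell^{-4}\varepsilon^{-2}$. For $\varepsilon\le K^{-2}\sqrt{K/d}$, we use instead the volume bound $\log\mathcal N(\varepsilon)\le NK\log(1+2\sqrt{K/d}/\varepsilon)$. Together these bounds give $\mathcal D\lesssim1/\ell$.

Now (4.1) with $\lambda=\log N$ yields
$$\Big\|\sup_{z\in\mathcal Z}\big|\|\Psi_Gz\|^2-\|X_z\|_F^2\big|\Big\|_{L^\lambda}\lesssim1/\ell.\tag{4.5}$$

*Step 3: Haar matrices.* The function $Y(X)=\sup_{z\in\mathcal Z}\|\Psi_Xz\|$ is a seminorm, and it does not increase when rows of $X$ are set to zero. By (4.5), $\|Y(G)\|_{L^\lambda}\lesssim q^{-1/2}$.

Consider one Haar block, padded with zero rows, and write $G_0=H_0P$. Let $\mathcal F$ be the event $\|P-\mathrm{Id}\|\le\delta:=3/\sqrt q$, where $q\ge36$. Its complement has probability at most $2e^{-|\Gamma|/2}$. On $\mathcal F$, the matrix $(P-\mathrm{Id})/\delta$ is a convex combination of orthogonal matrices. Right multiplication by an orthogonal matrix preserves the law of $H_0$. Conditioning on $P$, we get
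$$\|1_{\mathcal F}Y(G_0-H_0)\|_{L^\lambda}\le\delta\|1_{\mathcal F}Y(H_0)\|_{L^\lambda}\le\delta\|Y(G)\|_{L^\lambda}+\delta\|1_{\mathcal F}Y(G_0-H_0)\|_{L^\lambda}.$$
The left-hand side is therefore $O(1/q)$.

By Markov's inequality, a random variable exceeds $e^3$ times its $L^{\log N}$ norm with probability at most $N^{-3}$. So, except with probability $O(N^{-3})$, all $z$ satisfy
$$\big|\|\Psi_{H_\Gamma}z\|-\|X_z\|_F\big|\lesssim(\ell^{-1/2}+q^{-1})\|z\|_K\lesssim\|z\|_K/q .$$
For $z\ge0$ we have $\|X_z\|_F\gtrsim\|z\|_2/\sqrt q$. Fixing $q$ large enough gives (4.3). Summing the squares over the $q$ classes gives (4.2). A union bound over $K$ completes the proof. ∎

The second estimate says that every free rotation soon pushes against the small margins. Put $M=\lceil d\ell^8/T\rceil$. Let $S$ consist of the $M$ coordinates with the smallest margins in $J$, together with the $M$ such coordinates in $I$. Define the array
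$$Oa=\big((R^ta)_l\big)_{l\in S,\ 1\le t\le T},$$
which has $2MT\asymp\ell^8N$ entries. Let $(Oa)_-$ denote its negative part.

**Lemma 4.3.** *Whp, for all $K_0\le K\le K_*$ and all $a\in\mathbb R^{J\cup I}$,*
$$\|Oa\|_2\asymp\ell^4\|a\|,\qquad\|(Oa)_-\|_1\gtrsim\ell^5\sqrt N\,\|a\|.\tag{4.6}$$

*Proof.* Condition also on $p$, and hence on $S$. For a constant $\Lambda\ge1$, let
$$w(t)=\Big(\frac{\sin(\Lambda t/T)}{\Lambda t/T}\Big)^2 .$$
Then $\sum_{t\in\mathbb Z}w(t)\asymp T/\Lambda$, and $\sum_tw(t)e^{\mathrm i\omega t}=0$ for $2\Lambda/T\le|\omega|\le\pi$.

Split $[0,\pi/3]$ into bands of width $2\Lambda/T$. This splits $a=\sum_ia_i$ orthogonally, where $a_i$ lies in the span of the $(V_j,0)$ and $(0,U_j)$ with $\omega_j$ in band $i$. Let $Z=\Pi_S-(M/d)\mathrm{Id}$, where $\Pi_S$ is the coordinate projection. The vanishing of the Fourier transform gives
$$\sum_tw(t)\langle R^ta_i,ZR^ta_{i'}\rangle=0\qquad\text{if }|i-i'|\ge2 .$$

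By Lemma 4.1, two adjacent bands contain at most $q=\lceil C\Lambda N/T\rceil$ frequencies. Enlarge their index set to exactly $q$ elements. Apply (2.1) to these columns of $U$ and $V$, and apply the Gaussian singular value bound to their $M$ selected rows. The compression of $Z$ to the two bands then has norm
$$\lesssim\frac Md\sqrt{q/M}\lesssim\frac Md\sqrt\Lambda\,\ell^{-4},$$
except with probability $O(e^{-q/2})$. Since $q\ge(\log N)^{20}$, whp this holds for all bands and all $K$. Consequently,
$$\sum_tw(t)\|(R^ta)_S\|^2\asymp\frac Md\cdot\frac T\Lambda\|a\|^2\asymp\frac{\ell^8}\Lambda\|a\|^2.\tag{4.7}$$

Take first $\Lambda=1$ and replace $a$ by its images under powers of $R$. This shows that the sum of $\|(R^ta)_S\|^2$ over any $T$ consecutive times is $\lesssim\ell^8\|a\|^2$. It follows that, for general $\Lambda$, the terms with $|t|\ge T/3$ in (4.7) contribute $O(\ell^8\Lambda^{-2})\|a\|^2$. Fix $\Lambda$ large and shift time to the middle of $[1,T]$. We obtain the first assertion of (4.6).

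Next let $z$ be supported on $S\times[1,T]$, with parts $z_J$ and $z_I$ in the two blocks. By (2.7), (2.8), and the Cauchy–Schwarz inequality,
$$|\langle z,Oa\rangle|\lesssim\|a\|\,(\|\Psi z_J\|+\|\Psi z_I\|).\tag{4.8}$$
Taking $z=Oa$ and using (4.2), we get
$$\ell^8\|a\|^2\lesssim\|a\|\big(\ell^4\|a\|+\ell^3\|Oa\|_1/\sqrt N\big).$$
Hence $\|Oa\|_1\gtrsim\ell^5\sqrt N\|a\|$.

Finally, take $z=\mathbf 1$ on $S\times[1,T]$. The vector $U^T\mathbf 1_{S\cap I}$ is distributed as $\sqrt M\,g/\|g\|$, with $g$ standard Gaussian in $\mathbb R^d$. So $\|\Psi z_I\|^2$ is distributed as $M\|g\|^{-2}\sum_j\phi_jg_j^2$, where $\phi_j=|\sum_{t=1}^Te^{-\mathrm i\omega_jt}|^2$. We have $\phi_j\le T^2$, and $\sum_j\phi_j\lesssim dT$ by (4.4). Bernstein's tail bound gives $\|\Psi z_I\|^2\lesssim MT$, except with probability $O(e^{-d/(CT)})$. The same holds for $z_J$.

By (4.8), the sum of the entries of $Oa$ is $O(\ell^4\sqrt N\|a\|)$. Twice $\|(Oa)_-\|_1$ equals $\|Oa\|_1$ minus this sum, which proves the second assertion. ∎

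Chernoff's bound and a union bound also show that whp, for all $K_0\le K\le K_*$,
$$\max_{l\in S}p_l\lesssim\ell^{34/\gamma}\theta,\qquad\#\{l:p_l\le\theta\}\lesssim\frac N{\ell^{16}K}.\tag{4.9}$$

### 4.3. The contraction property

In this subsection we assume (4.2), (4.3), (4.6), and (4.9), and the arguments are deterministic. We first show that a window with little dissipation contains an iterate with small error.

**Lemma 4.4.** *Suppose that $\|\bar u^k\|\le\rho$ for $k_0\le k\le k_0+K$. Put*
$$e=(e^{k_0+1},\dots,e^{k_0+K}),\qquad\Delta=\frac{\ell^3}{\theta\sqrt N}\sum_{k=k_0+1}^{k_0+K}\langle p,e^k\rangle .$$
*Then*
$$\|e\|_2\lesssim\rho+\Delta,\qquad\ell^3\|e\|_1/\sqrt N\lesssim\ell^{-5}\rho+\Delta,\tag{4.10}$$
*and*
$$\min_{k_0<k\le k_0+K}\|\bar u^k\|\lesssim\ell^{3+34/\gamma}\theta\sqrt N+\rho/\ell+\ell^4\Delta.\tag{4.11}$$

*Proof.* Split the coordinates according to whether $p_l>\theta$. Use the definition of $\Delta$ on those with $p_l>\theta$, and (4.9) with the Cauchy–Schwarz inequality on the others. This gives
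$$\ell^3\|e\|_1/\sqrt N\le\Delta+C\ell^{-5}\|e\|_2 .$$
By (2.5), $\|\Psi e\|\asymp\|R^{-K}a^{k_0+K}-a^{k_0}\|\lesssim\rho$. Since $e\ge0$, (4.3) gives $\|e\|_2\lesssim\rho+\Delta+\ell^{-5}\|e\|_2$. This proves (4.10).

The window contains $\lfloor\ell^{10}\rfloor$ disjoint subwindows of length $T$. By (4.10), on one of them the array $z=(e^{k_1+1},\dots,e^{k_1+T})$ satisfies
$$\|z\|_K\lesssim\ell^{-5}\rho+\Delta.\tag{4.12}$$
For $1\le t\le T$, write
$$a^{k_1+t}=R^ta^{k_1}+f(t),\qquad f(t)=\sum_{i\le t}R^{t-i}Fz(i).$$
We claim that
$$\Big(\sum_{t=1}^T\|f(t)_S\|^2\Big)^{1/2}\lesssim\ell^5\|z\|_K.\tag{4.13}$$

The terms with $i=t$ contribute $O(\|z\|_2)$. Every pair $i<t$ lies in exactly one product $P\times P'$, where $P$ and $P'$ are the left and right halves of a dyadic interval. The contribution of this product is the restriction to $P'$ of $Oa_P$, where $\hat a_P=\Psi(z1_P)$. At one dyadic scale the intervals are disjoint. By (4.6) and (4.2), the squared norm of their total contribution is
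$$\lesssim\ell^8\sum_P\|z1_P\|_K^2\lesssim\ell^8\|z\|_K^2 .$$
There are $O(\ell)$ scales, so (4.13) follows.

Now we use feasibility, namely $\bar u^k_l\ge-p_l$ for $l\in S$. Together with (2.6), (4.9), and (4.13), it bounds the negative part of the free rotation:
$$\|(Oa^{k_1})_-\|_1\lesssim MT\,\ell^{34/\gamma}\theta+\sqrt{MT}\,\ell^5\|z\|_K .$$
Since $MT\asymp\ell^8N$, comparison with (4.6) gives
$$\|a^{k_1}\|\lesssim\ell^{3+34/\gamma}\theta\sqrt N+\ell^4\|z\|_K .$$
By (2.5) and (2.6), $\|\bar u^{k_1+1}\|$ obeys the same bound. Substituting (4.12) proves (4.11). ∎

The total dissipation is finite, so a window of this kind must occur soon. Put
$$\rho_K=\ell^{4+34/\gamma}\theta\sqrt N=\ell^{4+18/\gamma}K^{-1/\gamma}\sqrt N .$$

**Lemma 4.5.** *Suppose that $\rho\ge\rho_K$ and that $\|\bar u^k\|\le\rho$ for all $k\ge k_0$. Then*
$$\|\bar u^k\|\le2^{-1/\gamma}\rho\qquad\forall\,k\ge k_0+K\Big\lceil\frac{\ell^8\rho}{\theta\sqrt N}\Big\rceil .$$

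*Proof.* By Lemma 2.1, $\sum_{k>k_0}\langle p,e^k\rangle\lesssim\rho^2$. Among the first $\lceil\ell^8\rho/(\theta\sqrt N)\rceil$ consecutive windows of length $K$, one therefore has $\Delta\lesssim\ell^{-5}\rho$. By (4.11), it contains an iterate with error $O(\rho/\ell)$. By Lemma 2.1 again, all later errors are $O(\rho/\ell)$. This is at most $2^{-1/\gamma}\rho$ when $K_0$ is large. ∎

### 4.4. Convergence rate

We now iterate Lemma 4.5 over dyadic values of $K$. The matching lower bound comes from (4.10).

**Theorem 4.6.** *In the model of section 2.1, there is an exponent $C_\gamma$, depending only on $\gamma$, such that whp the following holds for all $k\ge1$. With $\bar k=\min\{k,N\}+2$,*
$$\bar k^{-1/\gamma}(\log\bar k)^{-C_\gamma}\lesssim E_k\lesssim\bar k^{-1/\gamma}(\log\bar k)^{C_\gamma}.\tag{4.14}$$
*Moreover, for an arbitrary $u^0\ge0$, the upper bound holds for the relative error of $u^{k+k'}$ whenever $k'\ge C\|u^0-u^*\|/\|u^*\|$.*

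*Proof.* *Upper bound.* By Lemma 2.1, all errors are at most $C\|\bar u^0\|$. Apply Lemma 4.5 repeatedly with $K=K_0$ until the error bound falls below $\rho_{K_0}$. A stage with bound $\rho$ lasts $O(\rho/\sqrt N)$ iterations, and $\rho$ decreases geometrically. So this phase lasts $O(\|\bar u^0\|/\sqrt N)$ iterations in total.

Next, $2^{-1/\gamma}\rho_K\le\rho_{2K}$. Hence Lemma 4.5 takes the bound from $\rho_K$ to $\rho_{2K}$ in at most $2K\ell^{12+34/\gamma}$ iterations. For every $K=2^iK_0\le K_*$, we conclude that
$$\|\bar u^k\|\le\rho_K\qquad\forall\,k\ge C\|\bar u^0\|/\sqrt N+CK\ell^{12+34/\gamma}.$$
Given a large $k$, choose the largest such $K$ with $CK\ell^{12+34/\gamma}\le k$. Then $K\lesssim\bar k$ and $K\gtrsim\bar k/(\log\bar k)^{20+34/\gamma}$. For bounded $k$, use the bound $\rho_{K_0}\lesssim\sqrt N$. This proves the last assertion. For the starting points in the definition of $E_k$, the first phase has bounded length, and Lemma 2.1 controls the error during it. The upper bound in (4.14) follows.

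*Lower bound.* Let $K_0\le K\le K_*$, and let $H_1$ be the first column of $H$. Whp, $|H_1|\le C|g|/\sqrt N$ coordinatewise for a standard Gaussian vector $g\in\mathbb R^N$. The function $N^{-1/2}\|(C|g|-\ell)_+\|$ has mean $O(e^{-\ell^2/C'})$ and Lipschitz constant $O(N^{-1/2})$. By Gaussian concentration, whp and for all $K$,
$$\sqrt K\,\big\|(|H_1|-\ell/\sqrt N)_+\big\|\lesssim\sqrt K\,e^{-\ell^2/C'}+\sqrt{K/N}\,\log N\lesssim1/\ell.\tag{4.15}$$

Put $\rho=\theta\sqrt N/\ell^3$. One of the positive and negative parts of $U_1$ has squared norm at least $1/2$. Add $\rho$ times that part to $y^*_I$, and call the resulting point $u^0$. Then $u^0\ge0$, $\|\bar u^0\|\le\rho$, and $|\hat a^0_1|\ge\rho/2$. For large $K_0$, this starting point is admissible in the definition of $E_k$.

By Lemma 2.1, all errors are $O(\rho)$, and $\Delta\lesssim\rho$ on the first window. So (4.10) gives $\|e\|_2\lesssim\rho$ and $\|e\|_1\lesssim\rho\sqrt N/\ell^3$. For $k\le K$, we deduce from (2.5), (2.8), and (4.15) that
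$$|\hat a_1^k|\ge\frac\rho2-\sum_{t\le K}\sum_l|H_{l1}|e^t_l\ge\frac\rho2-\frac\ell{\sqrt N}\|e\|_1-\frac C\ell\|e\|_2\ge\frac\rho4 .$$
Thus $E_k\gtrsim K^{-1/\gamma}\ell^{-3-16/\gamma}$ for $k\le K$. Taking $K=\max\{k,K_0\}$ settles the case $k\le K_*$. For $k>K_*$, the persistent sequence of Theorem 3.2 gives $E_k\gtrsim N^{-1/\gamma}$. This suffices, because then $\bar k\ge N/(\log N)^{20}$. ∎

## 5. Conclusions

We measured the nonconvergence of PDHG without extrapolation on Gaussian linear programs with a planted solution. In this model, the answer can be read from the ordered margins. For $k\le N$, the worst root-mean-square error after $k$ iterations is, up to logarithmic factors, the size of the $(N/k)$th smallest margin. The worst error that persists forever is, up to constants, the size of the $(\log N)$th smallest.

We did not optimize the logarithmic factors in Theorem 4.6, and our proof gives large exponents. Our lower bounds concern the worst starting point, so the limiting error from the origin may be smaller. The proofs also rely on the rotational invariance of the matrix. It remains open whether the same law holds for sparse matrices, such as those arising in image restoration.
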